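# Conservative Densities for Unknown Initial Distributions via Start Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative Density Estimation (CDE) makes offline reinforcement learning pessimistic by capping and regularizing a policy's occupancy measure. That measure depends on the initial distribution, so the guarantee can be lost when the distribution changes. We ask how conservative one policy can be for all initial distributions at once. The benchmark is a policy redesigned for each distribution, subject to the same per-start return targets.

With $n$ possible start states, we show that the worst-case price is a factor of order $\sqrt n$, independent of the horizon and the size of the MDP. This holds for the density cap, where the bound $\sqrt n$ is sharp to within an additive $1/2$ for infinitely many $n$. It also holds for concentrability of every Rényi order $p>1$. The policy must remember its start: stationary policies can lose a factor of order $n$. We also determine the asymptotically exact trade-off between conservatism at the training distribution and elsewhere. As a by-product, oblivious routing of $k$ commodities in any directed graph is $\sqrt k$-competitive.

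## 1 Introduction

Offline reinforcement learning (RL) must choose a policy from logged data, and its main difficulty is that the policy may visit state-action pairs the data cover poorly (Levine et al., 2020). Distribution correction (DICE) methods control this by penalizing a divergence between the policy's occupancy measure and the data (Nachum et al., 2019; Lee et al., 2021). CDE (Cen et al., 2024) adds a hard cap $d^\pi\le\epsilon\mu$ on unseen pairs, which bounds the importance ratio there.

Both devices refer to a particular initial distribution. Cen et al. identify this as their main limitation. They leave out the AntMaze benchmark because its data start anywhere while its evaluation starts in one corner. A fixed reward penalty has no such difficulty, because a linear objective admits one policy that is optimal from every start. A density cap is different: trajectories from different starts share the same allowance.

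This raises a question about the cap itself. *How much conservatism must be lost by not knowing the initial distribution, and how much of the loss is due to extracting a stationary policy?* For $n$ possible start states, our answers are as follows.

1. One policy that remembers its start is within a factor $\sqrt n$ of the best attainable cap for every initial distribution. The same bound holds for concentrability of each order $p\in(1,\infty]$. The exponent $1/2$ is optimal in all these cases.

2. For stationary policies the worst-case factor is $\Theta(n)$. It remains $\Omega(|\mathcal S|/\log|\mathcal S|)$ when every state may be a start, whereas start conditioning achieves $\sqrt{|\mathcal S|}$.

3. Staying within a factor $1+\beta$ of the best cap at the training distribution costs a worst-case factor $(1+o(1))\,n/(4\beta)$ elsewhere, for $\beta=o(\sqrt n)$.

4. The KL divergence, which is the endpoint $p=1$, is strictly cheaper. With regularization weight $\alpha$, the regret is at most $\frac\alpha3\log n$, while stationary policies can suffer $(1-o(1))\alpha\log n$.

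## 2 Related Work

**Initial distributions in constrained MDPs.** It is classical that constrained optimal policies depend on the initial distribution (Altman, 1999). The closest work is Tercan and Ozay (2025), who bound the change in optimal value through instance-dependent dual solutions and condition numbers. They also note that a robust policy can be found by conditioning on the start and solving each start separately. Our benchmark changes with the distribution and therefore couples the starts. Solving them separately can lose a factor $n/2$ (Appendix B.2).

**Oblivious routing.** Our criterion is the competitive ratio of oblivious routing, with starts as commodities and caps as capacities. On undirected edge-capacitated graphs with $N$ vertices, the ratio is $O(\log N)$ for congestion (Räcke, 2008) and for $\ell_p$ norms (Englert and Räcke, 2009).

For general directed graphs, the best upper bounds we know are $O(\sqrt k\,N^{1/4}\log N)$ for $k$ commodities and $O(\sqrt N\log N)$ for a single sink (Hajiaghayi et al., 2007). The lower bounds are $\Omega(\sqrt N)$ for a single sink (Azar et al., 2003) and $\Omega(N)$ for all pairs (Ene et al., 2016). Corollary 1 closes both gaps. Our star and subset instances adapt the constructions of Ene et al. and Azar et al., respectively. Chiesa et al. (2016) prove a linear lower bound for destination-based routing, but it relies on forbidding loops and so does not apply to stationary policies.

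**Borrowed techniques.** Proposition 1 adapts the linear program of Applegate and Cohen (2003). The eigenvalue estimate behind Theorem 1(a) resembles proofs of the Kadec–Snobar (1971) bound on projection constants. We also use the Markov chain of Parry (1964), proportional fairness (Kelly, 1997), and the conditionally independent copies of Zhang and Yeung (1998). Theorem 2 is a consistency–robustness trade-off in the sense of Lykouris and Vassilvitskii (2018).

## 3 Method

### 3.1 Preliminaries

Consider a known finite MDP with states $\mathcal S$, state-action pairs $\mathcal X$, transitions $T$, reward $r$ and discount $\gamma\in(0,1)$. The possible start states are labelled $1,\dots,n$. Policies may be randomized and history dependent. Logarithms are natural.

The occupancy measure of $\pi$ from start $i$ is
$$d_i^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\big((s_t,a_t)=x\mid s_0=i\big).$$
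For a tuple $d=(d_1,\dots,d_n)$ and $\rho\in\mathbb R_+^n$, write $d_\rho=\sum_i\rho_id_i$.

We use one standard fact (Altman, 1999, Chapter 3). The occupancy measures attainable from an initial distribution $\rho$ are exactly the nonnegative solutions $g$ of the flow equations
$$\sum_a g(s,a)=(1-\gamma)\rho(s)+\gamma\sum_xT(s|x)g(x),\qquad s\in\mathcal S,$$
and each is attained by the stationary policy $\pi(a|s)\propto g(s,a)$.

**Return targets.** Fix targets $\tau_i\le V^*(i)$, and call $\pi$ *admissible* if $V^\pi(i)\ge\tau_i$ for all $i$. Let $K_i$ be the nonempty polytope of flows $g$ from $i$ with $\langle r,g\rangle\ge(1-\gamma)\tau_i$, and let $K=\prod_iK_i$.

**Measures of conservatism.** A *gauge* is a function $\|g\|=\max_{\ell\in B}\langle\ell,g\rangle$ on $\mathbb R_+^{\mathcal X}$, where $B\subset\mathbb R_+^{\mathcal X}$ is nonempty, compact and convex. An *$\ell_p$ gauge* is $\|g\|=\|(\omega_xg(x))_x\|_p$ with $\omega\ge0$ and $1<p\le\infty$. Throughout, $\sigma=1-1/p$. There are two main examples.

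- **The density cap.** Take $p=\infty$, with $\omega=1/(\epsilon\mu)$ on the support of $\mu$ and $\omega=0$ elsewhere. CDE's constraint is $\|d^\pi_\rho\|\le1$.
- **Concentrability.** Let $q$ be a full-support reference distribution, playing the role of CDE's mixture $\hat d^{\mathcal D}$. Take $\omega=q^{-\sigma}$ and set $C_p(g)=\|g\|^{1/\sigma}$. Then $\log C_p$ is the Rényi divergence of order $p$. In particular, $C_\infty=\max_x g(x)/q(x)$ and $C_2=1+\chi^2(g\|q)$.

Define
$$\mathrm{OPT}(\rho)=\min_{d\in K}\|d_\rho\|.$$
An admissible policy is *$\kappa$-competitive at $\rho$* if $\|d^\pi_\rho\|\le\kappa\,\mathrm{OPT}(\rho)$. It is *$\kappa$-competitive* if this holds for all $\rho$. Both sides are homogeneous in $\rho$, so $\rho$ need not be normalized.

### 3.2 Start-Conditioned Density Optimization

#### 3.2.1 Policy Evaluation and Improvement

We optimize one flow per start. Competitiveness involves infinitely many initial distributions, but for the cap it has a finite certificate.

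**Proposition 1.** *For an $\ell_\infty$ gauge, $d\in K$ is $\kappa$-competitive if and only if there are $\ell^x\in\mathbb R_+^{\mathcal X}$, $v^{x,i}\in\mathbb R^{\mathcal S}$ and $u^{x,i}\ge0$ such that, for all $x$, $i$ and $(s,a)$,*
$$
\begin{gathered}
\sum_y\ell^x(y)\le\kappa,\qquad \omega_xd_i(x)\le(1-\gamma)\big(v^{x,i}(i)+u^{x,i}\tau_i\big),\\
v^{x,i}(s)+u^{x,i}r(s,a)\le\omega_{s,a}\ell^x(s,a)+\gamma\sum_{s'}T(s'|s,a)v^{x,i}(s').
\end{gathered}\tag{1}
$$

The proof is in Appendix A.2. Minimizing $\kappa$ is thus a linear program of polynomial size.

#### 3.2.2 Policy Extraction

Every $d\in K$ is realized by a policy that looks only at the current state and the start state.

> **Algorithm 1: Start-conditioned density optimization**
> 1. Minimize $\kappa$ subject to $d\in K$ and (1).
> 2. Return $\pi(a\mid s,s_0=i)\propto d_i(s,a)$, chosen arbitrarily where $d_i(s,\cdot)=0$.

### 3.3 Theoretical Analysis

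Our main result bounds the optimal ratio.

**Theorem 1 (Square-root law).**

*(a) For every gauge, some start-conditioned policy is $\sqrt n$-competitive.*

*(b) For every $\ell_p$ gauge, some start-conditioned policy is $n^{\sigma/2}$-competitive. In particular, for each $p\in(1,\infty]$ there is an admissible $\pi$ such that*
$$C_p(d_\rho^\pi)\le\sqrt n\;C_p(d^{\pi'}_\rho)$$
*for every initial distribution $\rho$ and every admissible $\pi'$.*

The proof is in Appendices A.3 and A.4. Whenever some admissible policy meets the cap $\epsilon\mu$ at $\rho$, the output of Algorithm 1 therefore meets the cap $\sqrt n\,\epsilon\mu$ there.

The theorem also covers CDE's soft-$\chi^2$ regularizer. Its generator is $f(w)=w\log w-w+1$ for $w<1$ and $\frac12(w-1)^2$ otherwise, so $0\le f(w)-\frac12(w-1)^2\le\frac12$. The case $p=2$ then gives
$$D_f(d^\pi_\rho\|q)\le\sqrt n\,\big(D_f(d^{\pi'}_\rho\|q)+\tfrac12\big).$$

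One may prefer to lose little at the training distribution and accept a larger loss elsewhere.

**Theorem 2 (Favouring the training distribution).** *For every gauge, initial distribution $\rho_0$ and $\beta>0$, some start-conditioned policy is $(1+\beta)$-competitive at $\rho_0$ and $\big(\frac n{4\beta}+\sqrt n\big)$-competitive everywhere.*

The proof is in Appendix A.5. CDE extracts a stationary policy. For this class, a suitable choice of training distribution gives the following guarantee.

**Theorem 3 (Stationary policies).** *Suppose that $\tau_i=V^*(i)$ for all $i$, or that every policy is admissible. For every $\ell_p$ gauge, some stationary policy is $n^\sigma$-competitive. This is a factor $n$ for the cap and for $C_p$.*

The proof is in Appendix A.6. For the KL divergence we can drop the targets and include the reward in the objective. For $\alpha>0$, let
$$\Phi(g)=\langle r,g\rangle-\alpha D_{\rm KL}(g\|q),\qquad \mathrm{Reg}(\pi)=\max_{\rho,\pi'}\big[\Phi(d_\rho^{\pi'})-\Phi(d^\pi_\rho)\big],$$
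where $\rho$ ranges over initial distributions.

**Theorem 4 (KL regularization).** *Some start-conditioned policy has $\mathrm{Reg}(\pi)\le\frac\alpha3\log n$. Some stationary policy has $\mathrm{Reg}(\pi)\le\alpha\log n$.*

The proof is in Appendix A.7. With $r=0$, the price in $e^{D_{\rm KL}}$ is at most $n^{1/3}$, so the optimal exponent is discontinuous at $p=1$.

The proofs of Theorems 1 and 2 use only that each $K_i\subset\mathbb R_+^{\mathcal X}$ is nonempty, compact and convex. We may therefore take $K_i$ to be the convex hull of the path indicators of a commodity.

**Corollary 1 (Oblivious routing).** *Every directed or undirected network with edge or vertex capacities and $k$ commodities has an oblivious routing with congestion ratio at most $\sqrt k$. For the $\ell_p$ norm of the loads, the ratio $k^{(1-1/p)/2}$ is attainable.*

## 4 Hard Instances

We test these guarantees on explicit instances, with two questions in mind:

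(1) Can any policy improve on the square-root law?

(2) Is it necessary to remember the start?

The bounds for $\ell_p$ gauges use MDPs in which every policy is optimal. They also hold for concentrability gauges, up to an arbitrarily small loss. All proofs are in Appendix B.

### 4.1 Results for general policies

**Theorem 5 (Sharpness).** *For each statement there is an instance with $n\ge2$ starts on which it holds.*

*(a) For a given $p\in(1,\infty]$, no policy is better than $\frac12n^{\sigma/2}$-competitive.*

*(b) If $n=h^2+h+1$ with $h$ a prime power, no policy is better than $(\sqrt n-\frac12)$-competitive for the cap.*

*(c) For a given $\beta>0$, every policy that is $(1+\beta)$-competitive for the cap at a certain full-support $\rho_0$ has ratio at least $\frac{n-1}{4\beta}$ at some single start.*

*(d) Every policy has $\mathrm{Reg}(\pi)\ge\alpha(\frac14\log n-1)$.*

Part (c) has the same form as the AntMaze mismatch: training starts are spread out, and the test start is a single state.

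### 4.2 Results for stationary policies

**Theorem 6 (Memory is necessary).** *Fix $p\in(1,\infty]$.*

*(a) For each $n\ge2$ there is an instance on which no stationary policy is better than $\frac12(n-1)^\sigma$-competitive.*

*(b) For each $m\ge2$ there is an instance with $m(\lceil\log_2m\rceil+1)+1$ states, all of them possible starts, on which no stationary policy is $\frac18m^\sigma$-competitive. Each state has at most two actions.*

*(c) There are instances on which every stationary policy has $\mathrm{Reg}(\pi)\ge\alpha(\log n-\log\log n-O(1))$.*

**Table 1: Worst-case price of an unknown initial distribution.** The first two stationary upper bounds assume the hypothesis of Theorem 3.

| Criterion | Start-conditioned | Stationary |
|---|---|---|
| Density cap | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| $C_p$, fixed $p>1$ | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| KL regret divided by $\alpha\log n$ | between $\frac14-o(1)$ and $\frac13$ | $1-o(1)$ |

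### 4.3 The role of the return targets

CDE maximizes an average return, so it may give up reward at one start to gain it at another. Competing with that freedom for every $\rho$ is more expensive than meeting per-start targets.

**Proposition 2.** *Suppose $r\in[0,1]$, and that some policy never uses a capped pair. Let $J^*(\rho)=\max\{\langle r,d^{\pi'}_\rho\rangle:\|d_\rho^{\pi'}\|\le1\}$, with the maximum over all policies. For $0<\xi\le\frac12$, some policy satisfies*
$$\langle r,d^\pi_\rho\rangle\ge J^*(\rho)-\xi\quad\text{and}\quad\|d_\rho^\pi\|\le n/\xi$$
*for every initial distribution $\rho$. In general, $n/\xi$ cannot be replaced by anything below $(n-1)/(4\xi)$.*

## 5 Conclusion

Dependence on the initial distribution is inherent in capping occupancy measures. With per-start return targets, its worst-case price is of order $\sqrt n$. Extracting a stationary policy can square that price, and conditioning on the start avoids the extra loss.

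The main limitation is that the results concern the optimization problem for a known model. They are not sample complexity bounds. We also do not determine the KL constant in $[\frac14,\frac13]$, close the logarithmic gap in Theorem 6(b), or give an efficient algorithm for finite $p$.

## A Supplementary Derivations and Proofs

### A.1 Two lemmas

**Lemma 1.** *Let $\{G_\theta\}$ be continuous convex functions on $K$. Suppose $\min_{d\in K}\sum_\theta\lambda_\theta G_\theta(d)\le0$ for every finitely supported probability vector $\lambda$. Then some $d\in K$ has $G_\theta(d)\le0$ for all $\theta$.*

*Proof.* By the minimax theorem, any finitely many of the closed sets $\{G_\theta\le0\}$ intersect. Since $K$ is compact, they all intersect. ∎

Below, $H$ denotes entropy and $I$ denotes mutual information.

**Lemma 2.** *For finitely valued random variables, $I(U;W)+I(V;W)\le I(U;V)+I(U,V;W)$.*

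*Proof.* We have $I(V;W)\le I(V;U,W)=I(U;V)+I(V;W|U)$. Add $I(U;W)$ to both sides. ∎

### A.2 Proof for Proposition 1

Let $\phi_i(\ell)=\min_{g\in K_i}\sum_y\ell(y)\omega_yg(y)$. This function is concave, monotone and homogeneous. The minimax theorem gives
$$\mathrm{OPT}(\rho)=\max_\ell\sum_i\rho_i\phi_i(\ell),$$
where $\ell$ ranges over probability vectors. Hence $d$ is $\kappa$-competitive exactly when, for every $x$,
$$\min_\rho\max_\ell\sum_i\rho_i\big(\kappa\phi_i(\ell)-\omega_xd_i(x)\big)\ge0,$$
with $\rho$ also ranging over probability vectors.

Exchange the minimum and maximum, and rescale $\ell$ by $\kappa$. The condition becomes the existence of $\ell^x\ge0$, of total mass at most $\kappa$, with $\omega_xd_i(x)\le\phi_i(\ell^x)$ for all $i$.

Finally, dualize the linear program defining $\phi_i(\ell^x)$. With multipliers $v^{x,i}$ for the flow equations and $u^{x,i}$ for the target, this gives (1). ∎

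### A.3 Proof for Theorem 1(a)

A *scenario* is a triple $\theta=(\rho^\theta,d^\theta,\ell^\theta)\in\mathbb R_+^n\times K\times B$ such that
$$f^\theta_i:=\rho_i^\theta d_i^\theta\quad\text{and}\quad f^\theta:=\sum_if_i^\theta\quad\text{satisfy}\quad\|f^\theta\|\le1.$$
Set $G_\theta(d)=\langle\ell^\theta,d_{\rho^\theta}\rangle-\kappa$. If $G_\theta(d)\le0$ for all scenarios, then $\|d_\rho\|\le\kappa$ whenever $\mathrm{OPT}(\rho)\le1$. By scaling $\rho$, this makes $d$ $\kappa$-competitive, including where $\mathrm{OPT}(\rho)=0$.

Fix a finitely supported probability vector $\lambda$ on scenarios, and put
$$c_i=\min_{g\in K_i}\sum_\eta\lambda_\eta\rho_i^\eta\langle\ell^\eta,g\rangle.$$
By Lemma 1, it suffices to prove $\sum_ic_i\le\kappa$.

Let $m_i(\theta,\eta)=\langle\ell^\eta,f_i^\theta\rangle$. These numbers are nonnegative, and
$$\sum_im_i(\theta,\eta)\le1,\qquad\text{so}\qquad\sum_im_i(\theta,\eta)^2\le1.\tag{2}$$
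Substitute $g=d_i^\theta$ in the definition of $c_i$ and multiply by $\rho_i^\theta$:
$$c_i\rho_i^\theta\le\sum_\eta\lambda_\eta\, m_i(\theta,\eta)\,\rho_i^\eta.\tag{3}$$
Multiplying by $\lambda_\theta\rho^\theta_i$ and summing over $\theta$ gives
$$c_i\sum_\theta\lambda_\theta(\rho_i^\theta)^2\le\sum_{\theta,\eta}\lambda_\theta\lambda_\eta\,\rho_i^\theta\rho_i^\eta\, m_i(\theta,\eta).\tag{4}$$
If the sum on the left is zero, then $c_i=0$. Otherwise Cauchy–Schwarz gives
$$c_i^2\le\sum_{\theta,\eta}\lambda_\theta\lambda_\eta m_i(\theta,\eta)^2.$$
By (2), $\sum_ic_i^2\le1$, and so $\sum_ic_i\le\sqrt n$. ∎

### A.4 Proof for Theorem 1(b)

The case $p=\infty$ is part (a), so let $p<\infty$. Multiply coordinate $x$ of each $K_i$ by $\omega_x$, so that the gauge becomes the ordinary $\ell_p$ norm. Keep the notation of A.3, restricted to the support of $\lambda$. Then
$$\sum_xf^\theta(x)^p\le1,\qquad\sum_x\ell^\theta(x)^{1/\sigma}\le1.\tag{5}$$

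We use two Perron–Frobenius facts for a nonnegative square matrix $M$ (Horn and Johnson, 2013, §8.3). Its spectral radius is an eigenvalue with a nonnegative eigenvector. Also, if $Mv\ge cv$ for a nonzero $v\ge0$, then the spectral radius is at least $c$.

Let $R_i$ be the spectral radius of $M_i(\theta,\eta)=\lambda_\eta m_i(\theta,\eta)$. By (3), $c_i\le R_i$. It remains to prove $R:=\sum_iR_i\le n^{\sigma/2}$, and we may assume $R>0$.

**Step 1: a random scenario and its successor.** For each $i$ with $R_i>0$, take a nonzero $\psi_i\ge0$ with $M_i\psi_i=R_i\psi_i$. For $\theta$ in the support of $\psi_i$, define
$$P_i(x,\eta\mid\theta)=\frac{f_i^\theta(x)\,\ell^\eta(x)\,\lambda_\eta\,\psi_i(\eta)}{R_i\,\psi_i(\theta)}.\tag{6}$$
This sums to one over $(x,\eta)$. Its $\eta$-marginal is a Markov kernel on the support of $\psi_i$.

Draw $J=i$ with probability $R_i/R$. Draw $\theta$ from a stationary distribution of the $J$th kernel, and then draw $(X,\eta)$ from $P_J(\cdot\mid\theta)$. By stationarity, $(J,\theta)$ and $(J,\eta)$ have the same law.

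**Step 2: an entropy bound for $R$.** Every factor in (6) is almost surely positive. Take logarithms and expectations. The $\psi$ terms cancel, and $\mathbb E\log R_J=\log R-H(J)$. Therefore
$$\log R=H(J)+H(X,\eta|J,\theta)+\mathbb E\log f_J^\theta(X)+\mathbb E\log\ell^\eta(X)+\mathbb E\log\lambda_\eta.$$

Gibbs' inequality states that $\mathbb E\log Q(U|V)\le-H(U|V)$ for any sub-probability kernel $Q$. Apply it to $f_i^\theta(x)/f^\theta(x)$, to the two kernels in (5), and to $\lambda$:
$$
\begin{aligned}
\mathbb E\log f_J^\theta(X)&\le-H(J|\theta,X)-(1-\sigma)H(X|\theta),\\
\mathbb E\log\ell^\eta(X)&\le-\sigma H(X|\eta),\\
\mathbb E\log\lambda_\eta&\le-H(\eta).
\end{aligned}
$$
The chain rule also gives
$$
\begin{aligned}
H(X,\eta|J,\theta)&\le H(X|J,\theta)+H(\eta|J,X),\\
H(X|J,\theta)-H(J|\theta,X)&=H(X|\theta)-H(J|\theta).
\end{aligned}
$$
Substituting, and using $I(J;\theta)=I(J;\eta)$, we obtain
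$$
\begin{aligned}
\log R&\le I(J;\theta)-I(\eta;J,X)+\sigma\big[H(X|\theta)-H(X|\eta)\big]\\
&=\sigma\big[I(X;\eta)-I(X;\theta)\big]-I(X;\eta|J).
\end{aligned}\tag{7}
$$

**Step 3: the factor one half.** By the chain rule, $I(X;\eta)-I(X;\eta|J)$ is at most $I(X;J)$. It is also at most $I(\eta;J)=I(\theta;J)$. Average these two bounds and apply Lemma 2:
$$I(X;\eta)-I(X;\eta|J)\le\tfrac12\big[I(X;\theta)+H(J)\big].$$
Inserting this in (7) yields
$$\log R\le\tfrac\sigma2H(J)-\tfrac\sigma2I(X;\theta)-(1-\sigma)I(X;\eta|J)\le\tfrac\sigma2\log n.\qquad∎$$

### A.5 Proof for Theorem 2

If $\mathrm{OPT}(\rho_0)=0$, Theorem 1(a) suffices. Otherwise rescale $\rho_0$ so that $\mathrm{OPT}(\rho_0)=1$, and fix a minimizer $d^0$.

Use the functions of A.3 with $\kappa=\frac n{4\beta}+\sqrt n$. Add further copies of the scenarios $(\rho_0,d^0,\ell)$, $\ell\in B$, with $1+\beta$ in place of $\kappa$. Given $\lambda$, merge these added scenarios into one by averaging their vectors $\ell$. Label the merged scenario $0$, write $\lambda_0$ for its weight (possibly zero), and put $\bar\lambda=1-\lambda_0$. By Lemma 1, we must show
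$$\sum_ic_i\le(1+\beta)\lambda_0+\kappa\bar\lambda.$$

Define nonnegative numbers by the following formulas, with all sums over scenarios other than $0$:
$$u_i^2=\lambda_0(\rho_i^0)^2,\qquad v_i^2=\sum_\theta\lambda_\theta(\rho_i^\theta)^2,\qquad e_i^2=\sum_{\theta,\eta}\lambda_\theta\lambda_\eta m_i(\theta,\eta)^2,$$
$$a_i^2=\lambda_0\sum_\eta\lambda_\eta m_i(0,\eta)^2,\qquad b_i^2=\lambda_0\sum_\theta\lambda_\theta m_i(\theta,0)^2.$$
Split (4) into four blocks and apply Cauchy–Schwarz to each:
$$c_i(u_i^2+v_i^2)\le\lambda_0m_i(0,0)u_i^2+(a_i+b_i)u_iv_i+e_iv_i^2.$$
It follows that
$$c_i\le\lambda_0m_i(0,0)+\tfrac12(a_i+b_i)+e_i.$$
This also holds when $u_i=v_i=0$, because then $c_i=0$.

By (2), both $\sum_i a_i^2$ and $\sum_i b_i^2$ are at most $\lambda_0\bar\lambda$, and $\sum_i e_i^2\le\bar\lambda^2$. Hence
$$\sum_ic_i\le\lambda_0+\sqrt{n\lambda_0\bar\lambda}+\sqrt n\,\bar\lambda.$$
The inequality $\sqrt{n\lambda_0\bar\lambda}\le\beta\lambda_0+\frac n{4\beta}\bar\lambda$ completes the proof. ∎

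### A.6 Proof for Theorem 3

First suppose $p<\infty$ and $\omega>0$. The set $\{w\ge0:\mathrm{OPT}(w)\le1\}$ is then compact. Let $w$ maximize $\prod_iw_i$ on it, so that $w>0$ and $\mathrm{OPT}(w)=1$.

Let $F=d_w$ be an optimal flow, and take $\pi(a|s)\propto F(s,a)$. Then $d^\pi_w=F$. If the targets are $V^*$, then $\sum_iw_iV^\pi(i)=\sum_iw_iV^*(i)$, which forces $V^\pi(i)=V^*(i)$ for every $i$. So $\pi$ is admissible under either hypothesis.

Fix $g\in K_i$ and $t>0$. Increasing $w_i$ by $t$ gives a vector whose OPT is at most $\|F+tg\|$. By maximality of $w$,
$$1+t/w_i\le\|F+tg\|^n.$$
Differentiate at $t=0$. With $\ell(x)=\omega_x^pF(x)^{p-1}$, this gives
$$\langle\ell,g\rangle\ge\frac1{nw_i}.$$
Since $\sum_iw_i\langle\ell,d_i^\pi\rangle=\langle\ell,F\rangle=1$, equality holds for $g=d^\pi_i$.

Given $\rho$, put $z_i=\rho_i/w_i$. Hölder's inequality gives $\|g\|\ge\langle\ell,g\rangle$ for all $g\ge0$, so $\mathrm{OPT}(\rho)\ge\frac1n\sum_iz_i$. Jensen's inequality gives
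$$d_\rho^\pi(x)^p\le F(x)^{p-1}\sum_iz_i^pw_id^\pi_i(x).$$
Multiply by $\omega_x^p$ and sum over $x$:
$$\|d_\rho^\pi\|^p\le\frac1n\sum_iz_i^p\le n^{p-1}\,\mathrm{OPT}(\rho)^p.$$

Any other $\ell_p$ gauge is a uniform limit, on the simplex, of gauges with finite $p$ and positive weights. The admissible stationary policies form a compact set, and $d^\pi$ is continuous in $\pi$. A convergent subsequence of the policies above proves the general case. ∎

### A.7 Proof for Theorem 4

Here $K_i$ is the full flow polytope from $i$.

**Start-conditioned policies.** Apply Lemma 1 to pairs $\theta=(\rho^\theta,d^\theta)$, where $\rho^\theta$ is a distribution and $d^\theta\in K$, with
$$G_\theta(d)=\Phi(d^\theta_{\rho^\theta})-\Phi(d_{\rho^\theta})-\tfrac\alpha3\log n.$$
Draw $\theta\sim\lambda$, then $J\sim\rho^\theta$, then $Y\sim d_J^\theta$. Let $\bar d_i$ be the law of $Y$ given $J=i$. It lies in $K_i$ by convexity. If $\Pr(J=i)=0$, choose $\bar d_i\in K_i$ arbitrarily. Given $(\theta,J,Y)$, draw $Z$ and $Z'$ independently from $\bar d_J$.

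The function $\Phi$ is a linear function plus $\alpha H$, and $Y$ and $Z$ have the same law. Therefore
$$\mathbb E\big[\Phi(d^\theta_{\rho^\theta})-\Phi(\bar d_{\rho^\theta})\big]=\alpha\big[I(\theta;Z)-I(\theta;Y)\big].$$
Lemma 2 and data processing give
$$
\begin{aligned}
I(\theta;J)+I(Y;J)&\le I(\theta;Y)+H(J),\\
I(\theta;Z)+I(Y;Z)&\le I(\theta;Y)+I(Z;J),\\
2I(\theta;Z)&\le I(Z;Z')+I(\theta;J).
\end{aligned}
$$
Add these, using $I(Y;J)=I(Z;J)$ and $I(Y;Z)=I(Z;Z')$:
$$3I(\theta;Z)\le2I(\theta;Y)+H(J).$$
Thus $I(\theta;Z)-I(\theta;Y)\le\frac13\log n$, as Lemma 1 requires.

**Stationary policies.** Let $F$ maximize $\Phi$ over flows from the uniform distribution $\rho_0$, and let $\pi$ be its stationary policy. Entropy has infinite slope at zero, so $F$ is positive on every pair reachable from a start. On those pairs, define $\tilde r=r-\alpha\log(F/q)$.

First-order optimality says that $F$ maximizes $\langle\tilde r,\cdot\rangle$ over flows from $\rho_0$. Since $\rho_0>0$, each $d_i^\pi$ maximizes it over $K_i$. Every flow $g$ satisfies $\Phi(g)=\langle\tilde r,g\rangle-\alpha D_{\rm KL}(g\|F)$. Hence
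$$\Phi(d_\rho^{\pi'})\le\langle\tilde r,d^\pi_\rho\rangle=\Phi(d_\rho^\pi)+\alpha D_{\rm KL}(d^\pi_\rho\|d^\pi_{\rho_0}).$$
By data processing, the last divergence is at most $D_{\rm KL}(\rho\|\rho_0)\le\log n$. ∎

## B Details of the Hard Instances

### B.1 Conventions

**Gauges.** States are arranged in layers $0,1,\dots,L$. Each action either moves to the next layer or is an *exit* to a common absorbing state. The last layer has only exits.

An exit $x$ in layer $l$ has reward $\gamma^{-l}$, a *cost* $k_x>0$, and weight $\omega_x=k_x\gamma^{-l}/(1-\gamma)$. All other rewards and weights are zero. Every policy is then optimal. For $\rho$ supported on layer $j$,
$$\|d^\pi_\rho\|=\gamma^{-j}\,\big\|\big(k_x\Pr(\text{exit through }x)\big)_x\big\|_p.$$
We omit $\gamma^{-j}$, which cancels in ratios. For $p=\infty$, this gauge is a density cap with $\epsilon\mu=1/\omega$ on the exits.

To obtain a concentrability gauge, set $q=\delta\omega^{-1/\sigma}$ on the exits and spread the remaining mass evenly over the other pairs. As $\delta\to0$, the rescaled weights $\delta^\sigma q^{-\sigma}$ tend to $\omega$. For the initial distributions used below, $\|d_\rho^\pi\|$ is bounded away from zero. The ratios therefore converge uniformly over policies.

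**KL regret.** Set $r=0$, and send each exit to its own absorbing state with one action. As $\gamma\to1$, the occupancy measure converges to the law $\nu$ of the final absorbing pair, uniformly over policies. Since $\Phi$ is uniformly continuous, we may evaluate it at $\nu$ with arbitrarily small error.

### B.2 Proof for Theorem 5

In the *star*, each start either takes a private exit of cost $1$ or moves to a shared state with a single exit. Let $y_i$ be the probability of moving from start $i$, and let $\bar y$ be the average of the $y_i$.

If the shared cost is $1$ and $p=\infty$, optimizing each start separately gives $y_i=\frac12$. The ratio at the uniform distribution is then at least $n/2$, as claimed in Section 2.

**(a)** Give the shared exit cost $n^{-\sigma/2}$. At the uniform distribution, the private exits achieve $n^{-\sigma}$, so the ratio is at least $\bar y\,n^{\sigma/2}$. At start $i$, the shared exit achieves $n^{-\sigma/2}$, so the ratio is at least $(1-y_i)n^{\sigma/2}$. Either $\bar y\ge\frac12$ or some $y_i\le\frac12$.

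**(b)** Take a projective plane of order $h$. It has $n$ points and $n$ lines. The starts are the points, and each chooses a line through it. Every line has one exit of cost $1$.

For any policy, averaging over lines gives a line $\Lambda$ with $\sum_{i\in\Lambda}\pi(\Lambda|i)\ge1$. Under the uniform distribution on its $h+1$ points, the policy has gauge at least $1/(h+1)$.

For comparison, let each of these points choose $\Lambda$ with probability $1/n$, and each of its $h$ other lines with probability $(h+1)/n$. Every other line meets $\Lambda$ exactly once, so every exit receives mass $1/n$. The ratio is at least
$$\frac n{h+1}=h+\frac1{h+1}\ge\sqrt n-\frac12.$$

**(c)** Use the star with shared cost $1/c$, where $c=(n-1)/(2\beta)$. Remove the private exit of start $n$, and take the unnormalized distribution $\rho_0=(1,\dots,1,c)$.

Then $\mathrm{OPT}(\rho_0)\le1$, while the policy has gauge at least $1+\frac1c\sum_{i<n}y_i$. Being $(1+\beta)$-competitive forces $y_i\le\frac12$ for some $i<n$. From that start, the policy has gauge at least $\frac12$ and OPT is at most $1/c$. The ratio is at least $c/2$.

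**(d)** Use the star, with $q$ equal on the private absorbing pairs and $\sqrt n$ times larger on the shared one. Up to an additive constant,
$$\Phi(\nu)/\alpha=H(\nu)+\tfrac12\nu(\text{shared})\log n.$$
At start $i$, comparison with the shared exit gives regret at least $\alpha(\frac{1-y_i}2\log n-\log2)$. At the uniform distribution, $H(\nu)\le\log2+(1-\bar y)\log n$. Comparison with the private exits gives regret at least $\alpha(\frac{\bar y}2\log n-\log2)$.

One of these is at least $\alpha(\frac14\log n-\log2)$. Taking $\gamma$ close to $1$ finishes the proof. ∎

### B.3 Proof for Theorem 6

In the *subset instance* with parameter $2\le t\le n$, start $i$ moves to a uniformly random $t$-subset $W\subseteq\{1,\dots,n\}$ containing $i$. The agent deletes an element $j\in W$ and moves to the state $W\setminus\{j\}$, which has one exit of cost $1$.

Let $y_i$ be the probability of deleting $i$ when starting from $i$. A stationary policy sees only $W$, so
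$$\sum_iy_i=\binom nt\Big/\binom{n-1}{t-1}=\frac nt.$$
Fix a start $i$ with $y_i\le1/t$.

**(a)** Take $t=2$. From $i$, the policy exits at $\{i\}$ with probability at least $\frac12$. Always deleting $i$ spreads the mass evenly over $n-1$ exits, which gives gauge $(n-1)^{-\sigma}$.

**(b)** Use layers $0,\dots,L$ of $m$ states each, with $L=\lceil\log_2m\rceil$. Each state in layer $l$ has an exit of cost $4^l$. If $l<L$, it can instead move to a uniformly random state of the next layer.

Suppose a stationary policy is $\frac18m^\sigma$-competitive. From a state $s$ in layer $l<L$, moving once and then exiting gives gauge $4^{l+1}m^{-\sigma}$. Therefore
$$4^l\,\pi(\text{exit}|s)\le\tfrac18m^\sigma\cdot4^{l+1}m^{-\sigma},$$
so $\pi(\text{exit}|s)\le\frac12$.

Now start uniformly in layer $0$. Exiting immediately gives gauge $m^{-\sigma}$. The policy reaches layer $L$ with probability at least $2^{-L}$, and it arrives uniformly. Its gauge is therefore at least $2^Lm^{-\sigma}$. The ratio is at least $2^L\ge m$, a contradiction.

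**(c)** Use the subset instance with uniform $q$, and the start $i$ fixed above. Always deleting $i$ gives entropy $\log\binom{n-1}{t-1}$. Only $\binom{n-1}{t-2}$ final sets contain $i$, so the stationary policy has entropy at most
$$\log2+y_i\log\binom{n-1}{t-1}+(1-y_i)\log\binom{n-1}{t-2}.$$
For $t\le n/2$, the regret is therefore at least
$$\alpha\Big[\Big(1-\frac1t\Big)\log\frac{n-t+1}{t-1}-\log2\Big].$$
Take $t=\lceil\log n\rceil$ for large $n$, and $\gamma$ close to $1$. ∎

### B.4 Proof for Proposition 2

For each $i$, let $d_i$ maximize reward among flows from $i$ with gauge at most $n/\xi$. Such flows exist by hypothesis, and convexity gives $\|d_\rho\|\le n/\xi$.

If a tuple $d'$ has $\|d'_\rho\|\le1$, then $\rho_i\|d_i'\|\le1$ for each $i$. So $d_i$ earns at least as much as $d'_i$ whenever $\rho_i\ge\xi/n$. The remaining starts have total probability at most $\xi$, which proves the upper bound.

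For the lower bound, give every start an uncapped action that earns $0$ forever. Give each start $i<n$ a second, capped action that earns $1$ immediately and forever after. Set its cap to $(1-\gamma)\cdot2\xi/(n-1)$.

Let $\rho$ put mass $2\xi/(n-1)$ on each $i<n$ and the rest on start $n$. Then $J^*(\rho)=2\xi$. To earn at least $\xi$, a policy must take the capped action with probability at least $\frac12$ from some start $i<n$. From that start alone, its gauge is at least $(n-1)/(4\xi)$. ∎
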